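# The phase margin of disagreement feedback over jointly connected digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed online optimization dynamics of Mateos-Núñez and Cortés feed back the disagreement among agents through a matrix with real positive eigenvalues. We ask how far these eigenvalues may leave the real axis. For $N$ agents on weight-balanced digraphs, the admissible angle tends to $\pi/N$ as the stepsize vanishes, regardless of the connectivity window. Without balance, we show that it is of exact order $(rB+\log(2B/\delta))^{-(N-2)}$, with constants depending only on $N$. Here $r$ is the modulus of the gain, $B$ is the connectivity window, and $\delta$ bounds the edge weights from below. The stability guarantee holds even under link-dependent, time-varying, matrix-valued gain errors. The matching instability comes from periodic schedules in which each additional agent amplifies the phase error. As an application, we locate the damping below which proportional-integral feedback can incur exponential regret, even with identical costs.**

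***Index Terms*—distributed optimization; phase margin; products of stochastic matrices; jointly connected digraphs.**

## I. Introduction

Many coordination algorithms exchange several variables per agent and mix them before feeding them back. Mateos-Núñez and Cortés [1] describe such algorithms through the coupling $E\otimes \mathsf L_t$, where $\mathsf L_t$ is the Laplacian of the communication digraph and $E$ is a design matrix. Their regret bounds rest on the input-to-state stability of the disagreement. They prove it for weight-balanced, jointly connected digraphs and diagonalizable $E$ with real positive eigenvalues.

As an example, their proportional-integral algorithm uses
$$E=\begin{bmatrix}a&1\\-1&0\end{bmatrix},\qquad a>2. \tag{1}$$
The restriction on $a$ says that the feedback is overdamped. One may wonder how much underdamping the network tolerates, and whether this tolerance survives when message losses destroy the balance of the digraphs. Both questions concern the largest admissible argument of an eigenvalue of $E$, which we call the *phase margin*.

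*Literature review:* Complex gains are well understood on fixed digraphs. The critical angle of cyclic pursuit is $\pi/N$ [2]. For other topologies it is determined by the Laplacian spectrum [3], and the Dmitriev–Dynkin theorem [4] shows that the cycle is the worst case. The works [5], [6], [7] study misaligned frames, stability margins, and matrix phases. For real gains, consensus under joint connectivity does not require balance [8], although no common quadratic Lyapunov function need exist [9]. A direct perturbation of the classical convergence rates guarantees only a margin exponentially small in $B$. We are not aware of a sharper estimate, or of a matching obstruction, for unbalanced switching digraphs.

The closest techniques come from complexity theory. Brody and Verbin [10] and Steinberger [11] bound the sensitivity of a branching program with $N$ states and length $n$ to the bias of its input coins. Its order is $(\log n)^{N-2}$, attained by nested AND–OR formulas. A complex gain destroys the probabilistic interpretation and calls for control of all orders of the perturbation. The bounds on the $k$th Fourier level in [12] are $O(\log n)^{N-2}$ for $k=1$ and $n^2O(\log n)^k$ for $N=3$, while [13] gives $O(\log n)^{Nk}$ in general. From this literature we borrow two ideas: random collisions reduce the number of states, and nesting amplifies a bias.

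*Statement of contributions:* Our main result determines the phase margin over jointly connected digraphs, up to constants depending only on $N$, simultaneously in the stepsize, the connectivity window, and the edge weights. It shows that with three or more agents every nonreal eigenvalue can be destabilized. It also shows that the margin decays polynomially in $B$, with exponent exactly $N-2$. The main tool is a bound on products of nearly stochastic matrices with entries in a normed algebra, which attains the exponent $N-2$ at all orders. For comparison, we compute the exact margin for weight-balanced digraphs by classical arguments.

## II. Preliminaries

Throughout, $N\ge3$. The symbols $c,C$ denote positive constants that depend only on $N$ and may change between occurrences.

*Linear algebra:* Let $\mathcal A$ be a normed algebra whose unit has norm one, for instance $\mathbb C$, or $\mathbb C^{p\times p}$ with the spectral norm. For matrices over $\mathcal A$ we use the submultiplicative norm $\|Q\|:=\max_i\sum_j\|Q_{ij}\|$. If $w^i$ collects the variables held by agent $i$, the disagreement is $\operatorname{osc}(w):=\max_{i,j}\|w^i-w^j\|_2$. When all rows of $Q$ have the same sum, subtracting $w^1$ from every $w^i$ gives
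$$\operatorname{osc}(Qw)\le 2\|Q\|\operatorname{osc}(w). \tag{2}$$

*Stochastic matrices:* Stochastic means row-stochastic, and such matrices may be rectangular. A *map matrix* is a stochastic matrix with entries in $\{0,1\}$. A square map matrix either is a permutation or has a zero column, in which case it is singular. A matrix $Q$ over $\mathcal A$ is *$\epsilon$-stochastic* if its rows sum to one and there is a stochastic matrix $P$, its *reference*, with
$$\|Q_{ij}-P_{ij}\|\le\epsilon P_{ij}\quad\text{for all }i,j .$$
Then $\|Q\|\le1+\epsilon$. The product of an $\epsilon$-stochastic and an $\epsilon'$-stochastic matrix is $((1+\epsilon)(1+\epsilon')-1)$-stochastic. If $P$ is square with $P_{ii}\ge1/2$, it suffices to check the off-diagonal entries, because the row sums give
$$\|Q_{ii}-P_{ii}\|\le\epsilon(1-P_{ii})\le\epsilon P_{ii}. \tag{3}$$

*Graph theory:* A digraph has a nonnegative adjacency matrix $\mathsf A=(\mathsf a_{ij})$ with zero diagonal, and Laplacian $\mathsf L=\operatorname{diag}(\mathsf A\mathbb 1)-\mathsf A$. It is weight-balanced if $\mathbb 1^\top\mathsf L=0$. For $B\in\mathbb Z_{\ge1}$ and $\delta\in(0,1]$, let $\mathfrak G$ be the class of sequences of digraphs on $N$ vertices such that:

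- all weighted out-degrees are at most $1$;
- all nonzero weights are at least $\delta$;
- the union over each *window* $\{kB,\dots,(k+1)B-1\}$, $k\ge1$, is strongly connected.

The subclass of weight-balanced sequences is $\mathfrak G_{\rm bal}$. The bound $1$ on the degrees is a normalization, since any other bound can be absorbed into the stepsize and $\delta$.

## III. Problem statement

For $E\in\mathbb R^{K\times K}$ and $\sigma>0$, consider
$$\boldsymbol v_{t+1}=(\mathrm I-\sigma E\otimes\mathsf L_t\otimes \mathrm I_d)\boldsymbol v_t+\boldsymbol d_t . \tag{4}$$
In [1], the first of the $K$ blocks of $\boldsymbol v_t$ holds the decisions $x^i_t\in\mathbb R^d$. The only nonzero block of $\boldsymbol d_t$ is the first, with entries $-\eta_tg^i_t$, where $g_t^i$ is a subgradient of the convex cost $f^i_t$ at $x^i_t$. The regret of agent $j$ is
$$\mathcal R^j_T(u):=\sum_{t=1}^T\sum_{i=1}^N\big(f^i_t(x^j_t)-f^i_t(u)\big).$$

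We seek the matrices $E$ for which there are $\kappa>0$ and $\rho\in(0,1)$ such that
$$\operatorname{osc}(\boldsymbol v_t)\le\kappa\Big(\rho^{t-1}\|\boldsymbol v_1\|_2+\sum_{s<t}\rho^{t-1-s}\|\boldsymbol d_s\|_2\Big) \tag{5}$$
over every sequence in $\mathfrak G$, or in $\mathfrak G_{\rm bal}$. This input-to-state stability estimate is the one behind [1, Proposition V.4].

## IV. Reduction to a scalar gain

Each eigenvalue $\lambda$ of $E$ gives rise to a mode
$$w_{t+1}=(\mathrm I-z\mathsf L_t)w_t,\qquad w_t\in\mathbb C^N, \tag{6}$$
with gain $z=\sigma\lambda=re^{\mathrm i\theta}$, $|\theta|\le\pi$. We call $z$ *safe* for a class of sequences if
$$\operatorname{osc}(w_t)\le\kappa\rho^{t-s}\operatorname{osc}(w_s)$$
for all $t\ge s$ and all $w_s$, with $\kappa$ and $\rho<1$ uniform over the class. We call $z$ *destabilizable* if the class contains a periodic sequence whose transition matrix over one period has spectral radius larger than one. The *phase margin* at modulus $r$ is the supremum of the $\theta_0$ such that $re^{\mathrm i\theta}$ is safe whenever $|\theta|\le\theta_0$.

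The next result extends the decoupling in [1, Lemma V.3].

**Lemma IV.1.** (Reduction to the modes): *If $\sigma\lambda$ is safe for every eigenvalue $\lambda$ of $E$, then (5) holds. If some $\sigma\lambda$ is destabilizable, by a sequence of period $\tau$, then for each $D>0$ there is a real $\boldsymbol v_1$ such that $\operatorname{osc}(\boldsymbol v_{1+k\tau})$ grows exponentially in $k$ whenever $\sup_t\|\boldsymbol d_t\|_2\le D$.*

*Proof:* Put $E$ in triangular form and take the quotient by the agreement subspace. Then (4) becomes a finite cascade of uniformly exponentially stable systems with bounded couplings. Variation of constants gives (5), after increasing $\rho$.

For the second claim, let $\xi$ be a left eigenvector of the transition matrix with eigenvalue $\mu$, $|\mu|>1$. This matrix fixes $\mathbb 1$, so $\xi^\top\mathbb 1=0$. Let $\psi\neq 0$ satisfy $\psi^\top E=\lambda\psi^\top$, and set $y_k:=(\psi\otimes\xi\otimes e_1)^\top\boldsymbol v_{1+k\tau}$. Then $|y_{k+1}-\mu y_k|\le D'$, for some $D'$ independent of $k$ and $\boldsymbol v_1$. Choosing $\boldsymbol v_1$ with $|y_0|>D'/(|\mu|-1)$ makes $|y_k|$ grow exponentially. Since $\xi^\top\mathbb 1=0$, so does the disagreement. ∎

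Informally, our results for $0<r\le1/2$ are as follows.

*Weight-balanced digraphs:* the phase margin equals $\frac\pi N-\arcsin\big(r\sin\frac\pi N\big)$.

*Arbitrary digraphs:* the phase margin is of order $\Lambda^{-(N-2)}$, where
$$\Lambda:=rB+\log(2B/\delta). \tag{7}$$

The proof of the second statement has three ingredients:

(i) products of $n$ stochastic matrices tolerate relative errors of order $(\log n)^{-(N-2)}$;

(ii) the unperturbed dynamics mixes within $e^{C\Lambda}/r$ rounds;

(iii) each of $N-2$ agents can be scheduled to multiply the phase by a factor of order $\Lambda$.

Section V establishes these facts and Section VI combines them.

## V. Stability analysis

### A. Weight-balanced digraphs

Under weight balance, no switching sequence is worse than the fixed directed cycle.

**Proposition V.1.** (Safe gains under weight balance): *A gain $z=re^{\mathrm i\theta}\ne0$ is safe for $\mathfrak G_{\rm bal}$ if and only if*
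$$r\sin(\pi/N)<\sin(\pi/N-|\theta|). \tag{8}$$
*If the opposite strict inequality holds, the fixed directed $N$-cycle destabilizes it.*

*Proof:* Let $\mathcal D_t(w):=\frac12\sum_{i,j}\mathsf a_{ij,t}|w^i-w^j|^2$. By balance, $\mathcal D_t(w)=\operatorname{Re}w^*\mathsf L_tw$, and $\mathsf L_t$ is a nonnegative combination of Laplacians of directed cycles of lengths $l\le N$. These are normal matrices, and their eigenvalues $1-e^{2\pi\mathrm ik/l}$ satisfy $|\operatorname{Im}|\le\cot(\pi/N)\operatorname{Re}$. Hence
$$|\operatorname{Im}w^*\mathsf L_tw|\le\cot(\pi/N)\,\mathcal D_t(w).$$
The Cauchy–Schwarz inequality gives $\|\mathsf L_tw\|_2^2\le2\mathcal D_t(w)$. Therefore
$$\|w_{t+1}\|_2^2\le\|w_t\|_2^2-2r\big(\cos\theta-|\sin\theta|\cot(\pi/N)-r\big)\mathcal D_t(w_t),$$
and the parenthesis is positive under (8).

The mean of $w_t$ is conserved, so we may take it to be zero. If the norm does not decrease over a window, then $\mathcal D_t(w_t)=0$ throughout it. The state is then constant in time and agrees along all edges of a strongly connected digraph, so it vanishes. Since the set of admissible windows is compact, the contraction is uniform.

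For the directed cycle, one of the eigenvalues $1-z(1-e^{\pm2\pi\mathrm i/N})$ has squared modulus
$$1+4r\sin(\pi/N)\big(r\sin(\pi/N)-\sin(\pi/N-|\theta|)\big)$$
and a nonconstant eigenvector. This proves the remaining claims. ∎

### B. Bound on products of nearly stochastic matrices

Without balance, we replace the Lyapunov function by an induction on the number of states. The first step extracts a singular part from any matrix that is not a permutation.

**Lemma V.2.** (Extraction of a singular map): *Every square $\epsilon$-stochastic matrix $Q$ is a convex combination of permutation matrices and matrices of the form*
$$\tfrac18S+\tfrac78R, \tag{9}$$
*where $S$ is a singular map matrix and $R$ is $2\epsilon$-stochastic.*

*Proof:* Let $P$ be the reference of $Q$. Draw a map matrix $S$ with independent rows and $\mathbb ES=P$. There are three cases.

(a) Some row of $P$ has all its entries at most $1/2$. Given the other rows of $S$, at most one choice of this row yields a permutation. Thus $S$ is singular with probability at least $1/2$.

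(b) Every row has an entry larger than $1/2$, and two of these share a column. Then $S$ is singular with probability at least $1/4$.

In both cases, $\bar S:=\mathbb E[S\mid S\text{ singular}]\le4P$ entrywise. Define
$$R:=\tfrac87\big(Q-\tfrac18\bar S\big),\qquad P':=\tfrac87\big(P-\tfrac18\bar S\big)\ge\tfrac47P.$$
Then $P'$ is stochastic and $\|R_{ij}-P'_{ij}\|\le\frac87\epsilon P_{ij}\le2\epsilon P'_{ij}$. The identity $Q=\mathbb E[\frac18S+\frac78R\mid S\text{ singular}]$ is the required decomposition.

(c) The entries larger than $1/2$ form a permutation pattern. After permuting columns, they lie on the diagonal. Let $h:=\max_i(1-P_{ii})<1/2$. If $h=0$, then $Q=\mathrm I$. Otherwise, write
$$Q=(1-2h)\mathrm I+2h\tilde Q,\qquad P=(1-2h)\mathrm I+2h\tilde P.$$
The matrix $\tilde P$ is stochastic with $\min_i\tilde P_{ii}=1/2$. By (3), $\tilde Q$ is $\epsilon$-stochastic with reference $\tilde P$, and it falls under case (a). ∎

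The following is our main estimate.

**Proposition V.3.** (Uniform bound on products): *For $n\in\mathbb Z_{\ge1}$, let*
$$m:=\lceil10\log(540Nn)\rceil,\qquad \epsilon_l:=\tfrac12(4m)^{-(l-2)}. \tag{10}$$
*Every product of at most $n$ matrices of size $N\times N$ that are $\epsilon_N$-stochastic has norm at most $6$.*

*Proof:* Let $b_l\ge1$ be the supremum of the norms of products of at most $n$ matrices of size $l\times l$ that are $\epsilon_l$-stochastic.

We first show that $b_2\le3$. For a matrix $X$ with rows $X^1,X^2$, let
$$V(X):=\|X\|+\|X^1-X^2\|.$$
Let $Q$ be $\frac12$-stochastic with reference $P$, and put $s:=P_{12}+P_{21}$. Swapping the rows of $Q$ does not change $V(QX)$, so we may assume $s\le1$. Since the rows of $Q-P$ sum to zero,
$$\|QX\|\le\|X\|+\tfrac s2\|X^1-X^2\|.$$
The rows of $QX$ differ by $(1-Q_{12}-Q_{21})(X^1-X^2)$, whose norm is at most $(1-\frac s2)\|X^1-X^2\|$. Thus $V(QX)\le V(X)$, and $V(\mathrm I)=3$.

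Now let $3\le l\le N$ and suppose that $b:=b_{l-1}\le6$. The form (9) is preserved under multiplication by permutations on either side. By Lemma V.2 and convexity of the norm, it therefore suffices to bound products of at most $n$ factors $\frac18S_t+\frac78R_t$. Such a product equals $\mathbb EY$, where the factors of $Y$ are chosen independently, as $S_t$ with probability $1/8$ and as $R_t$ otherwise.

Write a realization as
$$Y=U_JS_{(J)}U_{J-1}\cdots S_{(1)}U_0,$$
where $U_j$ is the product over a *run* of $k_j\ge0$ consecutive factors $R_t$. Call the run *long* if $k_j>m$. Each $S_{(j)}$ has a zero column, so $S_{(j)}=F_jG_j$ for map matrices of sizes $l\times(l-1)$ and $(l-1)\times l$. For $J\geq 1$, this gives
$$Y=U_JF_J\,(G_JU_{J-1}F_{J-1})\cdots(G_2U_1F_1)\,G_1U_0 .$$
Note that
$$(1+2\epsilon_l)^m\le e^{\epsilon_{l-1}/2}\le1+\epsilon_{l-1}.$$
Hence each parenthesis whose run is not long is an $\epsilon_{l-1}$-stochastic matrix of size $l-1$. Any consecutive group of these has norm at most $b$. The number of groups exceeds the number of long runs by at most one. Bounding the long runs and the two end runs directly, we obtain
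$$\|Y\|\le e^{\epsilon_{l-1}}\,b\prod_{j:\,k_j>m}b(1+2\epsilon_l)^{k_j}, \tag{11}$$
which also holds for $J=0$.

A given family of disjoint intervals $I$ is the family of long runs with probability at most $\prod_I(7/8)^{|I|}$. There are at most $n$ intervals of each length. Moreover, $m\ge70$, so $\frac78(1+2\epsilon_l)\le0.9$. Summing over all families, the expectation of the product in (11) is at most
$$\prod_{|I|>m}\big(1+b\,0.9^{|I|}\big)\le\exp\big(9nb\,0.9^m\big)\le e^{1/(10N)},$$
where the last step uses $b\le6$ and (10). We conclude that
$$b_l\le b_{l-1}\exp\big(\epsilon_{l-1}+\tfrac1{10N}\big).$$
Since $\sum_{l\ge2}\epsilon_l\le0.51$, induction gives $b_l\le3e^{0.61}<6$ for all $l\le N$. ∎

**Remark V.4.** (Comparison with bounds for branching programs): Let $\mathcal A$ consist of the functions of $\chi\in\{\pm1\}^n$, normed by the sum of the absolute Fourier coefficients. For map matrices $F_t,G_t$, the matrix $\frac12(F_t+G_t)+\frac\epsilon2\chi_t(F_t-G_t)$ is $\epsilon$-stochastic. Proposition V.3 thus gives $\sum_I\epsilon_N^{|I|}|\hat f(I)|\le6$ for any $f$ computed by an oblivious read-once branching program of width $N$ and length $n$. For fixed $N$, this bounds level $k$ by $O(\log n)^{(N-2)k}$, compared with $O(\log n)^{Nk}$ in [13]. The smaller exponent is what allows our two bounds on the margin to match. •

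### C. Bound on the mixing time

The next estimate is of a classical type. We prove it because we need uniformity as $r\to0$.

**Lemma V.5.** (Mixing with a real gain): *For $0<r\le1/2$, there is $\tau_0\in\mathbb Z_{\ge1}$ with $r\tau_0\le e^{C\Lambda}$ such that, over any sequence in $\mathfrak G$, the product of any $\tau_0$ consecutive matrices $\mathrm I-r\mathsf L_t$ multiplies $\operatorname{osc}$ by at most $1/4$.*

*Proof:* Let $h:=\lceil1/(rB)\rceil$. A block of $(h+1)B$ consecutive rounds contains $h$ windows, and $r(h+1)B\le1+2rB$. Entrywise, $\mathrm I-r\mathsf L_t\ge e^{-2r}(\mathrm I+r\mathsf A_t)$. The product over a block is therefore at least
$$e^{-2-4rB}\Big(\mathrm I+r\sum_t\mathsf A_t\Big).$$
During the block, the edges leaving any nonempty proper vertex set have total weight at least $h\delta$. Since $rh\ge1/B$, the pairs with $r\sum_t\mathsf a_{ij,t}\ge\delta/(N^2B)$ form a strongly connected digraph. On this digraph and on the diagonal, the entries of the product are at least
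$$\gamma:=e^{-2-4rB}\,\delta/(N^2B)\ge e^{-C\Lambda}.$$
Each block enlarges the set reachable from a vertex through such entries, until that set contains all vertices. Hence a product over $N-1$ blocks has all entries at least $\gamma^{N-1}$, and multiplies $\operatorname{osc}$ by at most $1-\gamma^{N-1}$. Take $\tau_0:=(N-1)(h+1)B\lceil2\gamma^{1-N}\rceil$. ∎

### D. Construction of destabilizing schedules

Let $\mathsf L_{ij}$ be the Laplacian of the single edge $(i,j)$ with unit weight, and let $\mathsf T_{ij}(u):=\mathrm I-u\mathsf L_{ij}$. The power $\mathsf T_{ij}(u)^k$ changes only $w^i$, replacing it by
$$w^j+(1-u)^k(w^i-w^j).$$
If $|1-u|<1$, these powers have norm at most $3$. They converge to the *copy* $\mathsf C_{ij}:=\mathsf T_{ij}(1)$, which overwrites $w^i$ with $w^j$.

The mechanism is already visible with three agents. Agent 3 copies agent 2, listens to agent 1 for $k$ rounds, and is then copied by agent 1. In effect, agent 1 has listened to agent 2 with gain $(1-z)^k$. If this gain has negative real part, the two agents move apart. With more agents the operation can be nested, and the next result tracks the resulting gains.

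**Lemma V.6.** (Amplification of the phase): *Let $M\ge1$, $0<|z_0|\le1/2$, and $M^{-(N-2)}\le|\arg z_0|\le\pi/3$. There are $1\le q\le N-2$ and positive integers $k_0,\dots,k_{q-1}$ such that the numbers $z_{l+1}:=(1-z_l)^{k_l}$ satisfy, for $0\le l<q$,*
$$|1-z_l|\le e^{-|z_l|/4},\qquad k_l\le24M/|z_l|,\qquad|z_{l+1}|\ge e^{-6M},$$
*and moreover $|1-z_q|\ge1+\frac12e^{-6M}$.*

*Proof:* Suppose that $0<|u|\le1/2$ and $0<|\arg u|\le\pi/3$. Write $-\log(1-u)=\ell\pm\mathrm i\phi$ with $\phi>0$. Then
$$|u|/4\le\ell\le1,\qquad\phi\le\pi/6,\qquad\phi/\ell\ge|\arg u|. \tag{12}$$
The first two claims follow from $1/4\le|1-u|^2\le1-|u|/2$ and $|u|\le1/2$. For the third, assume by conjugation that $\arg u>0$. In $-\log(1-u)=\int_0^1u(1-su)^{-1}ds$, the argument of the integrand lies in $[\arg u,\pi/2]$. So does that of the integral, and $\phi/\ell\ge\tan(\arg u)$.

Apply (12) successively to $u=z_0,z_1,\dots$, as follows.

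If $\phi/\ell<1/(2M)$, take $k_l:=\lceil M/\ell\rceil$. Then $M\le k_l\ell\le2M$ and $M|\arg z_l|\le k_l\phi<1$. Thus (12) applies to $z_{l+1}$, and $|\arg z_{l+1}|\ge M|\arg z_l|$.

If $\phi/\ell\ge1/(2M)$, take the least $k_l$ with $k_l\phi\ge2\pi/3$, and stop with $q:=l+1$. Then $k_l\phi\le5\pi/6$, so $k_l\ell\le6M$ and $\operatorname{Re}z_q\le-|z_q|/2$.

The second case occurs at the latest for $l=N-3$, when $|\arg z_l|\ge1/M$. In both cases $k_l\ell\le6M$, which gives the stated bounds. ∎

To realize these gains by digraphs, we need a perturbation fact. Suppose that every contiguous subproduct of a matrix product has norm at most $\Gamma\ge1$. Perturb the factors by matrices whose norms add up to $\varepsilon\le1/\Gamma$. Expanding the product shows that each contiguous subproduct changes by at most
$$\Gamma(e^{\Gamma\varepsilon}-1)\le2\Gamma^2\varepsilon. \tag{13}$$

**Proposition V.7.** (Destabilizing sequences): *There is $A_*$, depending only on $N$, with the following property. Let $z=re^{\mathrm i\theta}$ with $0<r\le1/2$ and $0<|\theta|\le\pi/3$, and let $M:=(\pi/|\theta|)^{1/(N-2)}$. If $\Lambda\ge A_*M$, then $\mathfrak G$ contains a sequence of period $\tau\le e^{CM}/r$ whose transition matrix has spectral radius at least $1+\frac14e^{-6M}$.*

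*Proof:* We build a schedule with exact copies, then approximate the copies, and finally enforce joint connectivity. Apply Lemma V.6 with $z_0=z$.

*Step 1: the ideal schedule.* We form words, listed in chronological order, whose letters are *steps* $\mathsf T_{ij}(z)$ and copies $\mathsf C_{ij}$. The *tour* is the word
$$\mathsf C_{N1},\mathsf C_{1N},\ \mathsf C_{N2},\mathsf C_{2N},\ \dots,\ \mathsf C_{N,N-1},\mathsf C_{N-1,N}.$$
It changes only $w^N$, yet its edges form a strongly connected digraph. Let $\mathcal W^0_{ij}$ be the single step $\mathsf T_{ij}(z)$. For $0\le l<q$, $p:=N-l$, and distinct $i,j<p$, define
$$\mathcal W^{l+1}_{ij}:=\big(\text{tour},\ \mathsf C_{pj},\ \underbrace{\mathcal W^l_{pi},\dots,\mathcal W^l_{pi}}_{k_l\text{ times}},\ \mathsf C_{ip}\big).$$
We claim that the matrix $W^l_{ij}$ of $\mathcal W^l_{ij}$ has two properties:

(a) its output depends only on the first $N-l$ coordinates of its input;

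(b) on those coordinates it acts as $\mathsf T_{ij}(z_l)$.

Both are clear for $l=0$. In $\mathcal W^{l+1}_{ij}$, after the tour and $\mathsf C_{pj}$, the first $p$ coordinates are $(w^1,\dots,w^{p-1},w^j)$. By induction, the output depends only on these, which gives (a). The repetitions fix the first $p-1$ coordinates and turn the $p$th into $w^i+z_{l+1}(w^j-w^i)$. The final copy transfers this value to agent $i$, which gives (b).

In particular, $W:=W^q_{12}$ multiplies $w^1-w^2$ by $\mu:=1-z_q$. Thus $\mu$ is an eigenvalue of $W$, and $|\mu|\ge1+\frac12e^{-6M}$.

*Step 2: bounds on the schedule.* Suppose $\Gamma_l$ bounds the norms of all contiguous subproducts of words of level $l$. We may take $\Gamma_0=3$. For $l<q$ and $k\geq 1$, properties (a) and (b) give
$$(W^l_{pi})^k=W^l_{pi}\,\mathsf T_{pi}(z_l)^{k-1},$$
which has norm at most $3\Gamma_l$. A subword of level $l+1$ consists of copies, which have norm one, at most two subwords of level $l$, and at most one such power. Hence we may take $\Gamma_{l+1}=3\Gamma_l^3$, and $\Gamma_q\le C$.

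If $\|W'-W\|\le1$, it follows that $|\det(\mu\mathrm I-W')|\le C\|W'-W\|$. So $W'$ has an eigenvalue within $(C\|W'-W\|)^{1/N}$ of $\mu$. Consequently, for some $A_0\ge1$ depending only on $N$,
$$\|W'-W\|\le2e^{-A_0M}\ \Longrightarrow\ W'\text{ has spectral radius at least }1+\tfrac14e^{-6M}. \tag{14}$$

Let $\nu:=\prod_{l=1}^{q-1}k_l\le(24Me^{6M})^N\le e^{CM}$. The word $\mathcal W^q_{12}$ contains $k_0\nu$ steps and at most $2N^2\nu$ copies.

*Step 3: realization of the copies.* Replace each $\mathsf C_{ij}$ by $\bar k:=\lceil A_1M/r\rceil$ steps $\mathsf T_{ij}(z)$. Each replacement has error $2|1-z|^{\bar k}\le2e^{-A_1M/4}$. By (13), we can fix $A_1$, depending only on $N$, so that each contiguous subproduct of letters changes by at most $e^{-A_0M}$.

The result is a list of $\tau\le e^{CM}/r$ single-edge digraphs, which we repeat periodically. Any interval within one period consists of whole letters and at most two incomplete copies. Its transition matrix therefore has norm at most $9(\Gamma_q+1)\le C$.

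*Step 4: joint connectivity.* From the start of one tour to the start of the next, there are at most $3N$ copies and $k_0$ other steps. Thus any $B_0:=2(3N\bar k+k_0)$ consecutive rounds contain a complete tour. Note that $rB_0\le CM$. If $B\ge B_0$, the sequence belongs to $\mathfrak G$, and (14) concludes the proof.

Suppose that $B<B_0$. Let $\delta':=\delta$ if $\delta\le1/2$, and $\delta':=1$ otherwise. At rounds $1,B+1,2B+1,\dots$ of each period, replace $\mathsf L_t$ by $(1-\delta')\mathsf L_t+\delta'\mathsf L_{\rm cyc}$, where $\mathsf L_{\rm cyc}$ is the Laplacian of the directed $N$-cycle. The new sequence belongs to $\mathfrak G$. Each modified factor changes by at most $4r\delta'\le8r\delta$. Since $rB\le CM$, the changes over one period add up to at most
$$8r\delta\Big(\frac\tau B+1\Big)\le e^{CM}\frac\delta B=2e^{CM+rB-\Lambda}\le e^{CM-\Lambda}.$$
If $A_*$ is large enough, (13) shows that the transition matrix changes by at most a further $e^{-A_0M}$. Then (14) applies again. ∎

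## VI. The phase margin over jointly connected digraphs

Our first main result allows much more general errors than a common rotation.

**Theorem VI.1.** (Robustness to matrix-valued gain errors): *There is $c>0$, depending only on $N$, such that the following holds. Let $0<r\le1/2$ and consider, over any sequence in $\mathfrak G$,*
$$w^i_{t+1}=w^i_t+r\sum_j\mathsf a_{ij,t}(\mathrm I+\Delta_{ij,t})(w^j_t-w^i_t),\qquad w^i_t\in\mathbb C^p. \tag{15}$$
*If $\|\Delta_{ij,t}\|_2\le c\Lambda^{-(N-2)}$ for all $i,j,t$, then, with $\tau_0$ as in Lemma V.5,*
$$\operatorname{osc}(w_t)\le20\cdot2^{-\lfloor(t-s)/\tau_0\rfloor}\operatorname{osc}(w_s),\qquad t\ge s.$$

*Proof:* Take $n:=\lceil20r\tau_0\rceil$ in (10). Since $\Lambda\ge\log2$, Lemma V.5 gives $m\le C\Lambda$. We can thus choose $c$ so that $\|\Delta_{ij,t}\|_2\le\epsilon_N/81$.

For $\zeta\in\mathbb C$ with $|\zeta|\le81$, let $Q_t(\zeta)$ be the matrix of (15) with each $\Delta_{ij,t}$ multiplied by $\zeta$. Write
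$$Q_t(\zeta)=(1-2r)\mathrm I+2r\hat Q_t(\zeta).$$
By (3), $\hat Q_t(\zeta)$ is $\epsilon_N$-stochastic, with reference $\mathrm I-\frac12\mathsf L_t$. A product of $k\le n/(20r)$ matrices $Q_t(\zeta)$ is the expectation of a product of $J$ matrices $\hat Q_t(\zeta)$, where $J$ is binomial with parameters $k$ and $2r$. By Proposition V.3 and $6^{1/n}-1\le5/n$, its norm is at most
$$\mathbb E\,6^{1+J/n}=6\big(1+2r(6^{1/n}-1)\big)^k\le6e^{10rk/n}<10. \tag{16}$$

Let $\Phi(\zeta)$ be the product over $\tau_0$ consecutive rounds. It is a polynomial in $\zeta$, so (16) and Cauchy's estimates yield
$$\|\Phi(1)-\Phi(0)\|\le10\sum_{k\ge1}81^{-k}=\tfrac18 .$$
Lemma V.5 and (2) now give $\operatorname{osc}(\Phi(1)w)\le(\frac14+\frac14)\operatorname{osc}(w)$. By (16) and (2), any shorter interval multiplies $\operatorname{osc}$ by at most $20$. ∎

Our second main result shows that this tolerance is optimal, already for a constant error common to all links.

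**Theorem VI.2.** (Sharp order of the phase margin): *For each $N\ge3$ there are $c,C>0$ such that, for all $B\in\mathbb Z_{\ge1}$, $\delta\in(0,1]$, and $r\in(0,1/2]$, the gain $re^{\mathrm i\theta}$ is*

(i) *safe for $\mathfrak G$ if $|\theta|\le c\Lambda^{-(N-2)}$;*

(ii) *destabilizable in $\mathfrak G$ if $C\Lambda^{-(N-2)}\le|\theta|\le\pi$.*

*Hence the phase margin $\theta^*$ over $\mathfrak G$ satisfies*
$$\frac{c}{\big(rB+\log(2B/\delta)\big)^{N-2}}\le\theta^*\le\frac{C}{\big(rB+\log(2B/\delta)\big)^{N-2}}.$$

*Proof:* For (i), apply Theorem VI.1 with $\Delta_{ij,t}=e^{\mathrm i\theta}-1$. For (ii), take $C=\pi A_*^{N-2}$. If $|\theta|\le\pi/3$, Proposition V.7 applies. Otherwise $|\theta|>\pi/N$, and Proposition V.1 applies. ∎

**Remark VI.3.** (Dependence on the network parameters): For fixed $r$ and $\delta$, the margin has order $B^{-(N-2)}$ as $B\to\infty$. Reducing the gain to $r\le1/B$ raises it to order $(\log(2B/\delta))^{-(N-2)}$, and no further reduction improves this order. Even when every digraph is strongly connected, so that $B=1$, the margin vanishes as $\delta\to0$. The weight-balanced margin depends on neither $B$ nor $\delta$. •

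**Remark VI.4.** (Speed of the instability): For nonzero $\theta$ small enough in terms of $N$, the largest exponential growth rate of (6), over all sequences with out-degrees at most one, lies between
$$r\exp\big(-C|\theta|^{-1/(N-2)}\big)\quad\text{and}\quad r\exp\big(-c|\theta|^{-1/(N-2)}\big).$$
The lower bound follows from Proposition V.7 with $B$ large. The upper bound follows from (16), which does not use connectivity, with the largest $n$ for which $\epsilon_N\ge|\theta|$. The rate is positive but smaller than every power of $|\theta|$ as $\theta\to0$. •

## VII. Application to proportional-integral feedback

We return to the matrix in (1), now with $0<a\le2$. Its eigenvalues are $e^{\pm\mathrm i\theta}$, where $a=2\cos\theta$.

**Corollary VII.1.** (Admissible underdamping): *Let $0<a\le2$ and $0<\sigma\le1/2$. Define $\Lambda$ by (7) with $r=\sigma$, and let*
$$a_*:=2\cos\big(\tfrac\pi N-\arcsin(\sigma\sin\tfrac\pi N)\big).$$

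(i) *If $a>a_*$, then (5) holds over $\mathfrak G_{\rm bal}$. For convex costs with subgradients bounded by $H$ and $\eta_t=1/\sqrt T$, every agent then has regret $O((1+\|u\|_2^2)\sqrt T)$.*

(ii) *If $2-a\le c\Lambda^{-2(N-2)}$, then (5) holds over $\mathfrak G$.*

(iii) *If $a<a_*$, there is a periodic sequence in $\mathfrak G_{\rm bal}$ with the following property. For $d=1$, the costs $f^i_t(x)=|x|$, and any bounded learning rates, $\max_j\mathcal R^j_T(0)$ grows exponentially in $T$ from some initial condition. If $2-a\ge C\Lambda^{-2(N-2)}$, there is such a sequence in $\mathfrak G$.*

*Proof:* The inequality $a>a_*$ is equivalent to (8), and $2-a=4\sin^2(\theta/2)$ is comparable to $\theta^2$. The claims about (5) thus follow from Lemma IV.1, Proposition V.1, and Theorem VI.2.

For the regret in (i), we argue as in [1]. By balance, the mean decision satisfies $\bar x_{t+1}=\bar x_t-\frac{\eta_t}N\sum_ig^i_t$. By convexity and the bound on the subgradients,
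$$f^i_t(x^j_t)-f^i_t(u)\le (g_t^i)^{\top}(\bar x_t-u)+2H\operatorname{osc}(\boldsymbol v_t).$$
Telescoping $\|\bar x_t-u\|_2^2$ gives
$$\mathcal R^j_T(u)\le\tfrac N2\big(\|\bar x_1-u\|_2^2+H^2\big)\sqrt T+2NH\sum_{t=1}^T\operatorname{osc}(\boldsymbol v_t).$$
The last sum is $O(\sqrt T)$ by (5).

In (iii), the inputs are bounded, so Lemma IV.1 makes $\boldsymbol v_t=(\boldsymbol x_t,\boldsymbol y_t)$ grow exponentially along the times $1+k\tau$. Since $\boldsymbol y_{t+1}=\boldsymbol y_t+\sigma\mathsf L_t\boldsymbol x_t$, the nondecreasing quantity $\sum_{t\le T}\sum_j|x^j_t|$ grows exponentially too. It remains to note that $\mathcal R^j_T(0)=N\sum_{t\le T}|x^j_t|$. ∎

For the values $N=5$ and $\sigma=0.1$ simulated in [1], the balanced threshold is $a_*\approx1.68$, for every $B$. With the same values and no balance, the admissible range of $2-a$ shrinks like $B^{-6}$ as $B\to\infty$. Statement (ii) concerns only the disagreement: on unbalanced digraphs the coupling does not conserve the mean, so (5) alone does not yield a regret bound.

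## VIII. Conclusions

We have determined how far the spectrum of the feedback matrix can leave the real axis under joint connectivity. On weight-balanced digraphs, the directed cycle decides the answer. On arbitrary digraphs, the margin has order $(rB+\log(2B/\delta))^{-(N-2)}$. Up to constants, a common rotation is as harmful as arbitrary link-dependent matrix errors of the same size. Our constants are not optimized in $N$, and the behavior of the margin as $N\to\infty$ with $B$ fixed remains open. Another direction is to combine complex gains with push-sum corrections to obtain regret bounds without balance.
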